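# From One Step to the Whole Flow: Sharp Finite-Width Dynamics of Neural Actor-Critic in Continuous Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the distribution of an agent's trajectories changes while wide two-layer networks are trained by episodic actor-critic in continuous time. Tiwari, Kotwal and Konidaris (2026) describe one gradient step of this process, for linearized networks of width $n$ in dimension one, up to an error $O(n^{-1/2})$. We describe the whole training run, in all state and action dimensions, for the networks themselves as well as their linearizations. When the actions or the states are bounded, we show that any fixed number of episodes is within $O(1/n)$ in total variation of an explicit closed system, uniformly over bounded intervals of gradient time. This rate is optimal. We also obtain a closed equation for the state distribution in gradient time. Without any boundedness assumption, we prove a one-step formula with error $O(1/n)$ at learning rate $n^{-1/2}$, and convergence to the limiting flow for as long as that flow does not blow up.

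## 1 Introduction

A reinforcement learning (RL) agent produces its own training data. Each gradient step changes the policy, and the new policy changes the distribution of the next trajectory. This feedback separates deep RL from supervised learning, where wide networks are well described by a Gaussian initial function and a fixed kernel (Jacot et al., 2018; Lee et al., 2019).

Tiwari et al. (2026) study the feedback in continuous environments using two clocks, environment time and gradient time. Their Theorem 6.1 gives formulas for the change, over one gradient step, of five variables along an episode: the state, the action, the value estimate and two derivatives. It concerns linearized networks with scalar states and actions. Its formulas for the four network variables have error $O(n^{-1/2})$, which is at least the order of the learning rate $\eta$, so they cannot be summed over the roughly $1/\eta$ steps in which learning happens. The authors leave higher dimensions and finite-width networks open.

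We address both questions and control the accumulated error. Our starting point is that the policy and the exploration noise enter the dynamics through the same channel. By Girsanov's theorem, the law of an episode is therefore a smooth function of the policy, even when the environment is neither smooth nor elliptic. We show that this smoothness survives $1/\eta$ gradient steps, with bounds independent of $\eta$. The sign symmetry of the output weights then cancels every term of order $n^{-1/2}$ in the law of the episodes, and the total error is $O(1/n)$. We also show that three of the five variables already determine the other two.

## 2 Stochastic Processes

We write $d_{\rm TV}$ for total variation distance, $D$ for Fréchet derivatives, and $\langle f\rangle=1+\|f\|$. Besides Girsanov's theorem, the Burkholder–Davis–Gundy (BDG) inequality, Fernique's theorem and the central limit theorem in Hilbert space, we use three standard results. In the first two, the $X_j$ take values in a separable Hilbert space.

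**(S1)** For martingale differences and $p\ge2$, $\|\sum_jX_j\|_{L^p}\le c_p(\sum_j\|X_j\|_{L^p}^2)^{1/2}$ (Burkholder's inequality; see Pinelis, 1994).

**(S2)** For independent centered $X_j$ and $\lambda>0$,
$$\mathbb E\cosh\Big(\lambda\Big\|\sum_jX_j\Big\|\Big)\le\prod_j\mathbb E\big(e^{\lambda\|X_j\|}-\lambda\|X_j\|\big)$$
(Pinelis and Sakhanenko, 1986). If all $\|X_j\|\le1$, the right side is at most $\exp(e^\lambda\sum_j\mathbb E\|X_j\|^2)$.

**(S3)** The empirical process of a uniformly bounded, pointwise measurable VC-subgraph class has expected supremum bounded uniformly in the sample size (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

## 3 Continuous-Time Reinforcement Learning

States lie in $\mathbb R^d$ and actions in $\mathbb R^{d_a}$. Fix a start state $s_0$, a horizon $T$, a discount rate $\beta\ge0$, and a measurable reward $r$ of polynomial growth. Under a $C^1$ policy $\pi$, the state follows
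$$ds_t=g(s_t)\,dt+h(s_t)\,dA_t+\sigma(s_t)\,dw_t,\qquad dA_t=\alpha(\pi(s_t))\,dt+dw'_t,\qquad A_0=0.\tag{1}$$
Here $g,h,\sigma$ are globally Lipschitz, $w,w'$ are independent Wiener processes, and $A$ is the integrated noisy action. The map $\alpha:\mathbb R^{d_a}\to\mathbb R^{d_a}$ is smooth, with bounded derivatives of every order $\ge1$.

Taking $\alpha=\mathrm{id}$ gives the exploratory dynamics of Tiwari et al. (2026). A bounded $\alpha$ is a smooth version of the action truncation in their experiments.

An *episode* is a path $\omega=(s_t,A_t)_{t\le T}$. We denote by $Q$ its law when $A=w'$. Our first theorem uses the following assumption, and our second removes it.

**Assumption B.** Either $\alpha$ is bounded, or the state stays in a fixed bounded set $Q$-almost surely.

## 4 Continuous-Time Actor Critic

The agent holds a pair $f=(\pi,v)$ consisting of a policy and a value estimate. We write $P_f$ and $\mathbb E_f$ for the law of an episode under $\pi$ and its expectation, and set
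$$q_f(x,t)=\partial_tv(x,t)+r(x)-\beta v(x,t).$$
At each gradient step the agent runs one episode with fresh noise and updates its trainable parameters by
$$\theta\leftarrow\theta+\eta\int_0^Te^{-\beta t}q_f(s_t,t)\,\nabla_\theta\big[\mathbf 1\cdot\pi(s_t)+v(s_t,t)\big]\,dt,\tag{2}$$
where $\mathbf 1=(1,\dots,1)\in\mathbb R^{d_a}$. For $d_a=1$ this is the rule analyzed by Tiwari et al. (2026). Step $k$ takes place at gradient time $\tau=k\eta$.

## 5 Two-Layer Neural Networks

With $\varphi=\tanh$ and $y=(x,t)$, the actor and critic are
$$\pi(x)=\frac1{\sqrt n}\sum_{i=1}^nC_i\varphi(W_i\cdot x),\qquad v(y)=\frac1{\sqrt n}\sum_{i=1}^nB_i\varphi(U_i\cdot y).\tag{3}$$
At initialization all entries are independent. Those of $C_i,B_i$ are uniform on $(-1,1)$, and those of $W_i,U_i$ are $\mathcal N(0,1/d)$. We train either the first layer or both layers, and $\Pi$ denotes the projection of $\theta_i=(C_i,W_i,B_i,U_i)$ onto the trained coordinates. **All results hold both for (3) and for its linearization at initialization.** We write $f_k^n$ for the pair at step $k$ and $\omega_k$ for its episode.

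**Function space.** Let $\mathcal H$ be the weighted Sobolev space of pairs with
$$\|f\|^2=\big\|(1+|x|^2)^{-(d+5)/2}\pi\big\|_{H^{d+2}(\mathbb R^d)}^2+\big\|(1+|y|^2)^{-(d+5)/2}v\big\|_{H^{d+2}(\mathbb R^{d+1})}^2.$$
A single neuron is $\psi(\theta)=(C\varphi(W\cdot x),B\varphi(U\cdot y))$. Its derivatives of order at most $4$ in $\theta$ and $d+2$ in the input are bounded by $\mathrm{poly}(|\theta|)(1+|y|)^4$. Hence $\psi$ is $C^3$ into $\mathcal H$, with polynomially bounded derivatives.

Define $\mu(f,\omega)\in\mathcal H$ by
$$\big(\mu(f,\omega),(\tilde\pi,\tilde v)\big)_{\mathcal H}=\int_0^Te^{-\beta t}q_f(s_t,t)\big[\mathbf 1\cdot\tilde\pi(s_t)+\tilde v(s_t,t)\big]dt.\tag{4}$$
This is affine in $f$. By Sobolev embedding, we can fix $\Lambda(\omega)=c(1+\sup_t|s_t|)^c\ge1$ so that the values and first derivatives of $\pi,v$ along $\omega$ are at most $\Lambda\|f\|$, and
$$\|\mu(f,\omega)\|\le\Lambda\langle f\rangle,\qquad\|D_f\mu(f,\omega)\|\le\Lambda.\tag{5}$$
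With $V=D\psi\,\Pi$ and $\mu_k=\mu(f_k^n,\omega_k)$, the update is
$$\theta_i^{k+1}=\theta_i^k+\eta n^{-1/2}V(\theta_i^k)^*\mu_k.\tag{6}$$
The linearized network uses $V(\theta_i^0)$ in place of $V(\theta_i^k)$.

**The closed system.** Let $G$ be the centered Gaussian element of $\mathcal H$ with the covariance of $\psi(\theta_1^0)$, and let $K=\mathbb E[V(\theta_1^0)V(\theta_1^0)^*]$. The *closed system* is
$$f_0=G,\qquad\omega_k\sim P_{f_k},\qquad f_{k+1}=f_k+\eta K\mu(f_k,\omega_k).\tag{7}$$
In components, with $s$ the state path of $\omega_k$,
$$\pi_{k+1}(x)=\pi_k(x)+\eta\,\mathbf 1\int_0^Te^{-\beta t}K_\pi(x,s_t)\,q_{f_k}(s_t,t)\,dt,$$
$$v_{k+1}(y)=v_k(y)+\eta\int_0^Te^{-\beta t}K_v(y,(s_t,t))\,q_{f_k}(s_t,t)\,dt.$$
Here $K_\pi(x,x')=\frac13\mathbb E[\varphi'(W\cdot x)\varphi'(W\cdot x')]\,x\cdot x'$, with the extra term $\mathbb E[\varphi(W\cdot x)\varphi(W\cdot x')]$ if both layers are trained. The kernel $K_v$ is defined in the same way using $U$.

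Averaging over the episode gives the *flow*
$$\partial_\tau\bar f_\tau=K\bar\mu(\bar f_\tau),\qquad\bar\mu(f)=\mathbb E_f\,\mu(f,\omega).\tag{8}$$
It starts from $G$ unless we say otherwise. Its pair at step $k$ is $\bar f_{k\eta}$. Given the initial value, its episodes are drawn independently from the laws $P_{\bar f_{k\eta}}$.

## 6 Main Result: Change in State over the Training Run

Fix a gradient horizon $\tau_*>0$ and put $N=\lfloor\tau_*/\eta\rfloor$. We compare the three systems through the following test functions.

**Definition 6.1.** An *observable* at steps $0\le k_1<\dots<k_m\le N$ is a measurable function $\Phi(z;\omega^1,\dots,\omega^m)$, smooth in $z\in\mathcal H^m$, such that
$$\|D_z^j\Phi\|\le c_j\prod_{i=1}^m\Lambda(\omega^i)^j\quad\text{for all }j\ge0,\qquad c_0=\dots=c_4=1.$$
Evaluating it on the pairs and episodes at these steps gives $\Phi^n$ for the network, $\Phi^\infty$ for the closed system, and $\Phi^{\rm flow}$ for the flow. We write $\Phi^\infty(f)$ and $\Phi^{\rm flow}(f)$ when the initial value is $f$.

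Every indicator of an event of the $m$ episodes is an observable. Up to a constant factor, so is every $C_b^\infty$ function of finitely many values of the five variables $s_t$, $\pi(s_t)$, $\nabla\pi(s_t)$, $v(s_t,t)$, $\partial_tv(s_t,t)$.

**Theorem 6.2.** *Let Assumption B hold, and fix $\tau_*$, $m$, $M\ge1$ and $p\ge2$. There is a constant $c$ such that the following statements hold for all $n\ge1$, $\eta\in(0,1]$, and observables $\Phi$ at any $m$ steps.*

*(i) One step. Let $\hat f_{k+1}=f_k^n+\eta K\mu(f_k^n,\omega_k)$. There is an event $\mathcal G$ of probability at least $1-cn^{-M}$ such that, for every $k\le N$,*
$$\Big\|1_{\mathcal G}\Big(\|f^n_{k+1}-\hat f_{k+1}\|+d_{\rm TV}\big(P_{f^n_{k+1}},P_{\hat f_{k+1}}\big)\Big)\Big\|_{L^p}\le\frac{c\,\eta}{\sqrt n}.$$

*(ii) Many steps. We have*
$$|\mathbb E\Phi^n-\mathbb E\Phi^\infty|\le c\,(n^{-1}+\eta^M).$$
*In particular, if $\eta=O(n^{-1/2})$, the joint law of any $m$ episodes is within $O(1/n)$ in total variation of its law under (7).*

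*(iii) The state distribution. The flow exists for all $\tau\ge0$, and*
$$|\mathbb E\Phi^n-\mathbb E\Phi^{\rm flow}|\le c\,(n^{-1}+\eta).$$
*The density $\bar\rho_\tau=dP_{\bar f_\tau}/dQ$ satisfies, in $L^1(Q)$,*
$$\partial_\tau\bar\rho_\tau=\bar\rho_\tau\int_0^T\big[D\alpha(\bar\pi_\tau(s_t))\,\partial_\tau\bar\pi_\tau(s_t)\big]\cdot\big(dA_t-\alpha(\bar\pi_\tau(s_t))\,dt\big).\tag{9}$$

*(iv) The whole record. The law of $(\omega_0,\dots,\omega_N)$ is within $c\sqrt{(N+1)/n}$ in total variation of its law under the closed system started from $f_0^n$.*

We next drop Assumption B. Say that the flow *survives* from $f$ if (8) has a solution on $[0,\tau_*]$ starting at $f$ with $\sup_{\tau,x}|\bar\pi_\tau(x)|<\infty$. Let $\mathfrak p(\tau_*)$ be the probability that it does not survive from $G$. If an episode explodes, we stop the run and set $\Phi^n=0$.

**Theorem 6.3.** *Let $\alpha=\mathrm{id}$, without Assumption B, and suppose $n^{-b}\le\eta\le n^{-1/b}$ for a fixed $b\ge1$. Then $\mathfrak p(\tau_*)\to0$ as $\tau_*\to0$.*

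*Fix $\tau_*,m,M,p$ and $\delta>0$. For all large $n$, there is a set of initializations of probability at least $1-\mathfrak p(\tau_*)-\delta$ on which the flow survives from $f_0^n$. Conditionally on any initialization in this set, Theorem 6.2(i) holds and*
$$|\mathbb E\Phi^n-\mathbb E\Phi^{\rm flow}(f_0^n)|\le c\,(\eta+n^{-1/2}).$$
*The constants depend on $\delta$, but not on $n$, $\eta$, $\Phi$ or the initialization.*

The system (7) is written in terms of functions. It can also be read as a closed system for variables along one episode.

**Proposition 6.4.** *Suppose $hh^\top+\sigma\sigma^\top$ is invertible at $s_0$. Then, almost surely, $f_k^n$ and $\hat f_{k+1}$ are measurable functions of the three variables $(s_t,\pi_k^n(s_t),v_k^n(s_t,t))_{t\le T}$ of episode $k$.*

### 6.1 Proof Sketch and Interpretation

Appendix A shows that $P_f$ is smooth in $f$. Appendix B shows that the network moves according to its initial kernel, with error $O(\eta/n)$ per step.

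The central estimate is in Appendix C. It bounds four derivatives of the expected observable with respect to the initial pair and the kernel. The likelihood ratio of $N$ episodes has a derivative of order $\sqrt N$, which is too large for this purpose. We instead differentiate one episode at a time. Derivatives of $P_f$ have total mass zero, and this gains a factor $\eta$ at each step without costing a derivative. Appendices D and E use the estimate to sum the one-step errors and to replace the neurons by Gaussians. Appendix H completes the proofs.

For $\eta=n^{-1/2}$, part (i) and Proposition 6.4 say that three variables of one episode determine the conditional law of the next episode, and the next actor and critic, up to $O(1/n)$. By Theorem 6.3, this applies in the setting of Tiwari et al. (2026) before blow-up.

Our formulas differ from theirs, and we do not use their theorem. They assign the change in the action a conditional Gaussian variance proportional to $(\Delta s)^2$. With independent episode noise, $\Delta s$ has order one. However, by Proposition 6.4 and part (i), the current variables and the next state $s_t'$ determine the next action as $\hat\pi_{k+1}(s_t')$, up to $O(\eta/\sqrt n)$. No Gaussian term of order one remains after this conditioning. In (7), the Gaussian randomness of the network enters through the initial value.

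## 7 Optimality of the Rate

The rate in Theorem 6.2(ii) is attained already at the first episode of a scalar environment.

**Proposition 7.1.** *Take $d=d_a=1$, $g=\sigma=0$, $h\equiv\epsilon$ and $\alpha=\tanh$. There are $s_0$, $\epsilon>0$ and $c'>0$ such that, for all large $n$, the laws of the first state path under the network and under (7) are at total variation distance at least $c'/n$.*

## 8 Related Work

The model, the update rule and the two-clock viewpoint are due to Tiwari et al. (2026), who build on Jia and Zhou (2022). Lam et al. (2024) prove weak convergence of discrete-time neural actor-critic to a kernel ODE with a random initial value, and (8) is a counterpart of their limit. Georgoudios et al. (2026) obtain finite-width expansions for finite state and action spaces, with output scaling strictly between $n^{-1/2}$ and $n^{-1}$. St-Arnaud et al. (2026) study infinite-width temporal-difference flows. In supervised learning, Mosig García et al. (2025) bound the Wasserstein distance between a trained shallow network and its Gaussian limit by $O(\sqrt{\log n/n})$. Rates of order $1/n$ at initialization appear in Favaro et al. (2025). Our bounds concern path-valued data whose law depends on the network being trained.

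Several ingredients come from earlier work. The $1/n$ order of the kernel's movement was identified in supervised learning by Dyer and Gur-Ari (2020) and Huang and Yau (2020). Differentiating a Girsanov density is the likelihood ratio method (Fournié et al., 1999). Summing weak errors against a backward function follows Talay and Tubaro (1990) and, for stochastic gradient methods, Li et al. (2019). The Gaussian replacement is Lindeberg's method.

## 9 Discussion

Under Assumption B, a wide actor-critic agent follows an explicit nonparametric system throughout any bounded interval of gradient time, with an error of order $1/n$. Without that assumption we obtain the one-step bound and the slower rate of Theorem 6.3, and we have not determined whether the flow can blow up. Our constants depend on the dimensions and on $\tau_*$. The analysis concerns one hidden layer in the kernel regime, and it makes no claim that the rule (2) reaches an optimal policy. Deeper networks and feature learning remain open.

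## References

- E. Dyer and G. Gur-Ari. Asymptotics of wide networks from Feynman diagrams. ICLR, 2020.
- S. Favaro, B. Hanin, D. Marinucci, I. Nourdin and G. Peccati. Quantitative CLTs in deep neural networks. *Probab. Theory Related Fields*, 2025.
- E. Fournié, J.-M. Lasry, J. Lebuchoux, P.-L. Lions and N. Touzi. Applications of Malliavin calculus to Monte Carlo methods in finance. *Finance Stoch.*, 1999.
- N. Georgoudios, K. Spiliopoulos and J. Sirignano. Scaling effects and uncertainty quantification in neural actor critic algorithms. arXiv:2601.17954, 2026.
- J. Huang and H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. ICML, 2020.
- A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- Y. Jia and X. Y. Zhou. Policy gradient and actor-critic learning in continuous time and space: theory and algorithms. *JMLR*, 2022.
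- S. Lam, J. Sirignano and Z. Wang. Weak convergence analysis of online neural actor-critic algorithms. arXiv:2403.16825, 2024.
- J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS, 2019.
- Q. Li, C. Tai and W. E. Stochastic modified equations and dynamics of stochastic gradient algorithms I. *JMLR*, 2019.
- E. Mosig García, A. Agazzi and D. Trevisan. Quantitative convergence of trained single layer neural networks to Gaussian processes. arXiv:2509.24544, 2025.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- I. Pinelis and A. Sakhanenko. Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.*, 1986.
- W. St-Arnaud, M. Carvalho and G. Farnadi. Bridging neural tangent kernel analysis and reinforcement learning for deep function approximation. arXiv:2611.03435, 2026.
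- D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.*, 1990.
- S. Tiwari, T. Kotwal and G. Konidaris. From ticks to flows: dynamics of neural reinforcement learning in continuous environments. arXiv:2606.04275, 2026.
- A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

---

In the appendices, $c$ may change from line to line and never depends on $n,\eta,k,f$ or $\Phi$. Assumption B is in force in Appendices A–E.

## A Dependence of an Episode on the Policy

**Lemma A.1.** *For every $p\ge1$, $\sup_f\mathbb E_f\Lambda^p<\infty$. The density $\rho_f=dP_f/dQ$ is a smooth map from $\mathcal H$ to $L^p(Q)$. For $j\ge1$ and unit vectors $\delta_1,\dots,\delta_j$,*
$$\mathbb E_Q\,D^j\rho_f[\delta_1,\dots,\delta_j]=0,\qquad\mathbb E_Q\big[\Lambda^p|D^j\rho_f[\delta_1,\dots,\delta_j]|\big]\le c_{p,j}.$$

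*Proof.* Put $a_f(t)=\alpha(\pi(s_t))$. Under either alternative of Assumption B, $|a_f|\le c\langle f\rangle$ holds $Q$-almost surely. Girsanov's theorem and uniqueness for (1) give
$$\rho_f=e^{\ell_f},\qquad\ell_f=\int_0^Ta_f\cdot dA-\frac12\int_0^T|a_f|^2dt.$$
If $\alpha$ is bounded, the coefficients of (1) have linear growth uniformly in $f$, so BDG and Gronwall's inequality bound the moments of $\Lambda$. In the other case $\Lambda$ is bounded. The same bounds hold under $Q$.

For $j\ge1$ we have $\|D^ja_f(t)\|\le c_j\Lambda^j$. Taylor's formula and BDG show that $f\mapsto\ell_f$ is smooth into every $L^p(Q)$. The densities $\rho_f$ are bounded in every $L^p(Q)$, locally uniformly in $f$. The remainder after expanding $e^{\ell_{f'}}$ to order $j$ around $\ell_f$ is at most $|\ell_{f'}-\ell_f|^{j+1}(\rho_f+\rho_{f'})$. Hölder's inequality therefore gives smoothness of $\rho_f$, and $D^j\rho_f$ is $\rho_f$ times a sum of products of derivatives of $\ell_f$.

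Under $P_f$ we have $dA=a_f\,dt+dw'$. Hence $D^i\ell_f$ equals $\int D^ia_f\cdot dw'$ plus a linear combination of terms $\int D^la_f\cdot D^{i-l}a_f\,dt$ with $0<l<i$. In unit directions, all of these have moments under $P_f$ bounded uniformly in $f$. Hölder's inequality gives the stated bound. Differentiating $\mathbb E_Q\rho_f=1$ gives the identity. ∎

The lemma, the formula for $\ell_f$ and (5) imply
$$\begin{gathered}d_{\rm TV}(P_f,P_{f'})\le c\|f-f'\|,\qquad\mathrm{KL}(P_f\,\|\,P_{f'})\le c\|f-f'\|^2,\\ \|\bar\mu(f)\|\le c\langle f\rangle,\qquad\|\bar\mu(f)-\bar\mu(f')\|\le c\langle f'\rangle\|f-f'\|.\end{gathered}\tag{10}$$
For the last bound, write the difference as $\mathbb E_f[\mu(f,\cdot)-\mu(f',\cdot)]+\mathbb E_Q[(\rho_f-\rho_{f'})\mu(f',\cdot)]$.

Thus (8) has a unique global solution, continuous in its initial value. For $\tau\le\tau_*+1$,
$$\langle\bar f_\tau\rangle\le c\langle\bar f_0\rangle,\qquad\|\bar f_{\tau+\eta}-\bar f_\tau-\eta K\bar\mu(\bar f_\tau)\|\le c\eta^2\langle\bar f_0\rangle^2.\tag{11}$$

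## B Change in the Network over a Gradient Step

Choose $\xi_i=c(1+|\theta_i^0|)^c\ge1$ to bound $\|D^j\psi\|$ for $0\le j\le3$ on the closed unit ball around $\theta_i^0$. Put $V_i=V(\theta_i^0)$, and define
$$K^n=\frac1n\sum_iV_iV_i^*,\qquad\mathcal T_i[X]=DV(\theta_i^0)[V_i^*X]\,V_i^*\quad(X\in\mathcal H).$$
We use Hilbert–Schmidt norms for $K^n-K$ and for the three-tensors $\mathcal T_i$. A neuron has a fixed number of parameters, so $\|V_iV_i^*\|\le c\xi_i^2$ and $\|\mathcal T_i\|\le c\xi_i^3$ in these norms.

Let $J$ flip the signs of $(C,B)$. It is an orthogonal involution that commutes with $\Pi$ and preserves the initial law. From $\psi(J\theta)=-\psi(\theta)$ we obtain
$$V(J\theta)=-V(\theta)J,\qquad DV(J\theta)[Ja]=-DV(\theta)[a]J.$$
So $V_iV_i^*$ is even under $J$, while $\mathcal T_i$ is odd and therefore centered. By (S1),
$$\Xi=\sqrt n\,\|K^n-K\|+\Big\|n^{-1/2}\sum_i\mathcal T_i\Big\|+\frac1n\sum_i\xi_i^4$$
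has every moment bounded uniformly in $n$. With $c_*=1+\mathbb E\xi_1^2$, set
$$\Omega_n=\Big\{\max_i\xi_i\le n^{1/4},\quad\frac1n\sum_i\xi_i^2\le c_*,\quad\Xi\le n^{1/4}\Big\}.$$
Markov's inequality and (S1) give $\mathbb P(\Omega_n^c)\le c_Mn^{-M}$ for every $M$.

Let $\mathcal F_k$ be generated by the initialization and $\omega_0,\dots,\omega_{k-1}$. Write $\Lambda_k=\Lambda(\omega_k)$ and
$$\Gamma_k=\langle f_0^n\rangle\prod_{j<k}(1+c_*\eta\Lambda_j),\qquad\mathcal G_k=\Omega_n\cap\{\Gamma_k\le n^{1/4}\}\in\mathcal F_k.$$
The events $\mathcal G_k$ decrease. Lemma A.1 gives $\mathbb E[(1+c_*\eta\Lambda_j)^p\mid\mathcal F_j]\le1+c_p\eta$, and (S1) bounds the moments of $\langle f_0^n\rangle$. Hence
$$\mathbb E[\Gamma_{N+1}^p\mid\mathcal F_0]\le c_p\langle f_0^n\rangle^p,\qquad\mathbb P(\mathcal G_{N+1}^c)\le c_Mn^{-M}.\tag{12}$$

**Lemma B.1.** *Let $e_k=f_{k+1}^n-f_k^n-\eta K^n\mu_k$. On $\mathcal G_{k+1}$ we have $\langle f_j^n\rangle\le\Gamma_j$ for $j\le k+1$, and*
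$$\|e_k\|\le\frac{c\eta}n\,\Xi\,\Gamma_{k+1}^3\Lambda_k,\qquad\|f^n_{k+1}-\hat f_{k+1}\|\le\frac{c\eta}{\sqrt n}\,\Xi\,\Gamma_{k+1}^3\Lambda_k.$$

*Proof.* Put $S_j=\eta\sum_{l<j}\|\mu_l\|$. We show by induction on $j\le k+1$ that
$$|\theta_i^j-\theta_i^0|\le\xi_iS_j/\sqrt n\le1,\qquad\langle f_j^n\rangle\le\langle f_0^n\rangle+c_*S_j\le\Gamma_j.$$
This is clear for $j=0$. If it holds at $j\le k$, then (5) gives
$$\langle f_0^n\rangle+c_*S_{j+1}\le\Gamma_j+c_*\eta\Lambda_j\Gamma_j=\Gamma_{j+1}\le n^{1/4}.$$
The parameter bound at $j+1$ follows from (6). The mean value inequality then gives $\|f_{j+1}^n-f_0^n\|\le n^{-1}\sum_i\xi_i^2S_{j+1}\le c_*S_{j+1}$, completing the induction.

For the linearized network, $e_k=0$. For (3), write $\Gamma=\Gamma_{k+1}$ and, for $u\in[0,1]$,
$$\theta_i^{k,u}=(1-u)\theta_i^k+u\theta_i^{k+1},\qquad X_u=\eta\sum_{j<k}\mu_j+u\eta\mu_k.$$
Then $\|X_u\|\le\Gamma$, and
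$$f_{k+1}^n-f_k^n=\frac\eta n\sum_i\int_0^1V(\theta_i^{k,u})V(\theta_i^k)^*\mu_k\,du.$$
Since $\|V(\theta_i^j)-V_i\|\le\xi_i^2\Gamma/\sqrt n$, summing (6) yields
$$\theta_i^{k,u}-\theta_i^0=n^{-1/2}V_i^*X_u+O(\xi_i^2\Gamma^2/n).$$
Taylor's formula for $V$ now gives, in operator norm,
$$V(\theta_i^{k,u})V(\theta_i^k)^*=V_iV_i^*+n^{-1/2}\big(\mathcal T_i[X_u]+\mathcal T_i[X_0]^*\big)+O(\xi_i^4\Gamma^2/n).$$
The vector $X_u$ does not depend on $i$. The average over $i$ therefore differs from $K^n$ by at most $c\,\Xi\Gamma^2/n$. Together with $\|\mu_k\|\le\Lambda_k\Gamma$, this bounds $e_k$. The last estimate follows from $\|K^n-K\|\le\Xi/\sqrt n$. ∎

## C Regularity over Many Gradient Steps

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For a Hilbert–Schmidt operator $\Theta$ on $\mathcal H$, define the truncated increment
$$F(f,\Theta,\omega)=1_{\{\Lambda\le\eta^{-1/4}\}}\,\chi(\eta^{1/2}\|f\|^2)\,\chi(\|\Theta-K\|^2)\,\Theta\mu(f,\omega).$$
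By (5), its derivatives in $(f,\Theta)$ satisfy, for every $j\ge0$,
$$\eta\|D^jF\|\le c_j\varepsilon,\qquad\varepsilon=\varepsilon(f,\omega):=\eta\Lambda\langle f\rangle\,1_{\{\Lambda\langle f\rangle\le3\eta^{-1/2}\}}\le3\sqrt\eta.\tag{13}$$

Consider the extended state $Y=(f,\Theta,z)$, where $z\in\mathcal H^m$ stores the observed pairs. Set
$$T_{k,\omega}Y=(f+\eta F(f,\Theta,\omega),\,\Theta,\,z').$$
Here $z'=z$, except that $z_i'=f$ when $k=k_i$. Define backwards
$$u_{N+1}(Y)=\Phi(z;\omega^1,\dots,\omega^m),\qquad u_k(Y)=\mathbb E_Q\big[\rho_f\,u_{k+1}(T_{k,\omega}Y)\big],$$
where at $k=k_i$ we also substitute $\omega^i=\omega$. Thus $|u_k|\le1$, and $u_k$ depends on the episodes $\omega^i$ with $k_i<k$ as parameters. Put
$$L_k=\prod_{k_i<k}\Lambda(\omega^i)^4,\qquad H(f,\Theta)=u_0(f,\Theta,0).$$

**Lemma C.1.** *There is $\eta_0>0$ such that, for $\eta\le\eta_0$, $k\le N+1$ and $0\le j\le4$,*
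$$\|D^ju_k(Y)\|\le cL_ke^{c\langle f\rangle}.$$

*Proof.* For fixed $\eta$ and fixed stored episodes, each $u_k$ is smooth. Its derivatives are bounded, uniformly in $Y$, by polynomials in the stored $\Lambda(\omega^i)$. This follows by backward induction from Lemma A.1, because both factors in the integrand are smooth maps into $L^2(Q)$. We may therefore differentiate under the expectation.

Suppose that $u=u_{k+1}$ satisfies $\|D^ju(Y)\|\le Le^{\lambda\langle f\rangle}$ for all $Y$ and $j\le4$, where $0\le\lambda\le\eta^{-1/2}$. Then $\lambda\varepsilon\le3$, so the constants below do not depend on $\lambda$.

First let $k$ be a step with no observation, and write $\tilde u=u\circ T_{k,\omega}$. In the chain rule for $D^j\tilde u(Y)$, every term other than $(D^ju)(T_{k,\omega}Y)$ contains a derivative of $\eta F$. By (13),
$$\|D^j\tilde u(Y)\|\le Le^{\lambda\langle f\rangle}\big(1+c(1+\lambda)\varepsilon\big),\qquad j\le4.$$
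Applying also the mean value inequality to $D^ju$, we obtain
$$\|D^j\tilde u(Y)-D^ju(Y)\|\le cL\varepsilon\,e^{\lambda\langle f\rangle},\qquad j\le3.$$
Since $\mathbb E_QD^i\rho_f=0$ for $i\ge1$, Leibniz's rule can be written, with symmetrized tensor products, as
$$D^ju_k=\mathbb E_Q[\rho_fD^j\tilde u]+\sum_{i=1}^j\binom ji\,\mathbb E_Q\big[D^i\rho_f\otimes(D^{j-i}\tilde u-D^{j-i}u)\big].$$
In the sum, $j-i\le3$. Lemma A.1 and $\varepsilon\le\eta\Lambda\langle f\rangle$ now give
$$\|D^ju_k(Y)\|\le Le^{\lambda\langle f\rangle}\big(1+c(1+\lambda)\eta\langle f\rangle\big)\le Le^{\lambda'\langle f\rangle},\qquad1+\lambda'=(1+c\eta)(1+\lambda).$$

At an observation step, the derivatives of $T_{k,\omega}$ of orders $1$ to $4$ are bounded by $c$, and $L$ contains the factor $\Lambda(\omega)^4$. Leibniz's rule and Lemma A.1 integrate out this factor. They multiply the bound by a constant and leave $\lambda$ unchanged. This happens $m$ times.

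We start from $\lambda=0$ and $L=L_{N+1}$. At all steps, $1+\lambda\le e^{c(\tau_*+1)}$. For small $\eta_0$, the condition $\lambda\le\eta^{-1/2}$ therefore holds throughout. ∎

## D Accumulation of Errors over Gradient Time

**Lemma D.1.** *After decreasing $\eta_0$, the following hold for $\eta\le\eta_0$ and $f\in\mathcal H$.*

*(a) On $\Omega_n$, $\ |\mathbb E[\Phi^n\mid\mathcal F_0]-H(f_0^n,K^n)|\le c\,\Xi\,e^{c\langle f_0^n\rangle}(n^{-1}+\eta^M)$.*

*(b) $|\mathbb E\Phi^\infty(f)-H(f,K)|\le ce^{c\langle f\rangle}\eta^M$.*

*(c) $|\mathbb E\Phi^{\rm flow}(f)-H(f,K)|\le ce^{c\langle f\rangle}\eta$.*

*Proof.* (a) Condition on an initialization in $\Omega_n$, so that $\|K^n-K\|\le1$. Define the decreasing events
$$\mathcal G_k'=\mathcal G_k\cap\{\Gamma_k\le\eta^{-1/4}\}\cap\{\Lambda_j\le\eta^{-1/4}\text{ for all }j<k\}\in\mathcal F_k.$$
By (12), Lemma A.1 and a union bound, $\mathcal G'_{N+1}$ fails with probability at most $c\langle f_0^n\rangle^c(n^{-1}+\eta^M)$.

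We construct an auxiliary run with $\tilde f_0=f_0^n$. On $\mathcal G_k'$ take $\tilde\omega_k=\omega_k$. Otherwise draw $\tilde\omega_k$ from $P_{\tilde f_k}$ with fresh noise. Set
$$\tilde f_{k+1}=\tilde f_k+\eta F(\tilde f_k,K^n,\tilde\omega_k)+1_{\mathcal G'_{k+1}}e_k.$$
By induction and Lemma B.1, the cutoffs are inactive on $\mathcal G'_{k+1}$, and $\tilde f_k=f_k^n$ on $\mathcal G_k'$. In particular, $\tilde\omega_k$ always has conditional law $P_{\tilde f_k}$ given the past. It suffices to prove (a) for the auxiliary run.

On $\mathcal G'_{k+1}$ we have $\Xi\Gamma_{k+1}^3\le n$, so $\|e_k\|\le c\eta\Lambda_k\le c\,\varepsilon(\tilde f_k,\tilde\omega_k)$. With (13), it follows that $\|\tilde f_{k+1}-\tilde f_k\|\le c\,\varepsilon(\tilde f_k,\tilde\omega_k)$ always. For $0\le\lambda\le\eta^{-1/2}$,
$$\mathbb E\big[e^{\lambda\langle\tilde f_{k+1}\rangle}\mid\text{past}\big]\le e^{\lambda\langle\tilde f_k\rangle}\big(1+c\lambda\eta\langle\tilde f_k\rangle\big)\le e^{\lambda(1+c\eta)\langle\tilde f_k\rangle}.$$
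Iteration gives $\mathbb Ee^{\lambda\langle\tilde f_k\rangle}\le e^{c\lambda\langle f_0^n\rangle}$ for each fixed $\lambda$ and all sufficiently small $\eta$.

Let $\tilde Y_k$ be the extended state of the auxiliary run, with $\Theta=K^n$. By the definition of $u_k$,
$$\mathbb Eu_{N+1}(\tilde Y_{N+1})-H(f_0^n,K^n)=\sum_{k=0}^N\mathbb E\big[u_{k+1}(\tilde Y_{k+1})-u_{k+1}(T_{k,\tilde\omega_k}\tilde Y_k)\big].$$
Lemma C.1 bounds the $k$-th term in absolute value by
$$c\,\mathbb E\big[L_{k+1}\,e^{c\langle\tilde f_k\rangle}\,1_{\mathcal G'_{k+1}}\|e_k\|\big].$$
The factor $L_{k+1}$ has bounded moments by Lemma A.1. Hölder's inequality, Lemma B.1 and (12) bound this expression by $c(\eta/n)\,\Xi e^{c\langle f_0^n\rangle}$. Summing over $k$ proves (a).

(b) Since $\|K\|_{\rm op}\le c_*$, the closed system satisfies $\langle f_k\rangle\le\langle f\rangle\prod_{j<k}(1+c_*\eta\Lambda(\omega_j))$. As in (a), no cutoff is active except with probability at most $c\langle f\rangle^c\eta^M$. Until a cutoff is active, the system agrees with the truncated recursion, whose expected observable is $H(f,K)$.

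(c) Use the same telescoping sum along the flow, with extended state $\bar Y_k$ and $\Theta=K$. The inequality $1_{\{x>\eta^{-1/4}\}}\le\eta x^4$ gives, for every $f'$,
$$\|K\bar\mu(f')-\mathbb E_{f'}F(f',K,\omega)\|\le c\eta\langle f'\rangle^5.$$
At a step with no observation, expand $u_{k+1}(\bar Y_{k+1})$ and $u_{k+1}(T_{k,\omega}\bar Y_k)$ to first order around $\bar Y_k$. By (11), the last display and Lemma C.1, the expected first-order terms differ by at most $c\eta^2e^{c\langle f\rangle}$. The expected remainders obey the same bound.

At each of the $m$ observation steps, the two states store the same data. The mean value inequality bounds the expected difference by $c\eta e^{c\langle f\rangle}$. Summing proves (c). ∎

## E Gaussian Replacement at Initialization

**Lemma E.1.** *For every $\lambda>0$, $\sup_n\mathbb E[1_{\Omega_n}e^{\lambda\langle f_0^n\rangle}]<\infty$. For $\eta\le\eta_0$,*
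$$|\mathbb EH(f_0^n,K^n)-\mathbb EH(G,K)|\le c/n.$$

*Proof.* Let $G_i$ be independent copies of $G$, and set
$$\zeta_i=1_{\{\xi_i\le n^{1/4}\}}\Big(\frac{\psi(\theta_i^0)}{\sqrt n},\ \frac{V_iV_i^*-K}n\Big),\qquad\gamma_i=\Big(\frac{G_i}{\sqrt n},\ 0\Big).$$
On $\Omega_n$ we have $(f_0^n,K^n)=(0,K)+\sum_i\zeta_i$. The first components of the $\zeta_i$ are symmetric and bounded by $1$. By (S2), their partial sums have uniformly bounded exponential moments of every order, which proves the first claim. By Fernique's theorem, the same is true of the first components of
$$Z_i=(0,K)+\sum_{l<i}\zeta_l+\sum_{l>i}\gamma_l.$$

For every bounded $j$-linear form $\mathcal L$, with $j=1,2,3$, we claim that
$$|\mathbb E\mathcal L[\zeta_i,\dots,\zeta_i]-\mathbb E\mathcal L[\gamma_i,\dots,\gamma_i]|\le c\|\mathcal L\|n^{-2}.$$
All moments of $\xi_i$ are finite, so removing the indicator costs at most $c\|\mathcal L\|n^{-2}$. After removing it:

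- For $j=1$, both means vanish.
- For $j=2$, the terms with two first components agree by the definition of $G$. Mixed terms are odd under $J$ and vanish. The remaining term is $O(n^{-2})$.
- For $j=3$, terms with three first components vanish by symmetry. Every other term is $O(n^{-2})$.

Expand $H(Z_i+\zeta_i)$ and $H(Z_i+\gamma_i)$ to third order around $Z_i$, which is independent of $(\zeta_i,\gamma_i)$. By Lemma C.1 and the exponential moments, the derivatives of $H$ at $Z_i$ have bounded expected norms, and the fourth-order remainders have expectation $O(n^{-2})$. Each replacement therefore costs $O(n^{-2})$. Sum over $i$, and use $|H|\le1$ on $\Omega_n^c$. ∎

## F Sufficient Statistics along an Episode

*Proof of Proposition 6.4.* Condition on the policy. The vectors $X_j=\sqrt j\,(s_{1/j}-s_0)$ converge in law to a nondegenerate Gaussian. For any ball, the event that it contains $X_j$ for infinitely many $j$ therefore has positive probability. Since $s$ is a strong solution, Blumenthal's zero-one law makes this probability one. Using countably many balls, we find that almost surely every point of $\mathbb R^d$ is a limit point of $(X_j)$.

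Fix such a path, and suppose a nonzero real-analytic function $R$ on $\mathbb R^{d+1}$ vanishes at every $(s_t,t)$. Group its Taylor series at $(s_0,0)$ by degree, counting the time variable twice. This gives
$$R(s_0+\sqrt t\,x,\,t)=t^{l/2}\big(P(x)+o(1)\big)\qquad(t\downarrow0),$$
locally uniformly in $x$, for some integer $l\ge0$ and a nonzero polynomial $P$. But $P$ must vanish at every limit point of $(X_j)$, which is a contradiction.

All our networks and their linearizations are real-analytic. Two of them that agree along the path are therefore equal. The networks form a $\sigma$-compact subset of $\mathcal H$, and the paths considered above form a Borel set, so the recovery map is measurable by the Lusin–Souslin theorem. Finally, $\hat f_{k+1}$ is a function of $f_k^n$ and the state path. ∎

## G Lower Bound

*Proof of Proposition 7.1.* For $u\in\mathbb R$, let $\Psi(f)=\mathbb E_fe^{\mathrm iuA_T}$. By Lemma A.1, all derivatives of $\Psi$ are bounded. With $\psi=\psi(\theta_1^0)$, define
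$$R(f)=\mathbb E\,D^4\Psi(f)[\psi^{\otimes4}]-\mathbb E\,D^4\Psi(f)[G^{\otimes4}].$$
Replace the neurons by Gaussians one at a time, without truncation, and expand to fourth order. The first three moments match. The $i$-th replacement contributes $\mathbb ER(Z_i)/(24n^2)+O(n^{-5/2})$, where $Z_i$ is now the sum of the other $n-1$ terms. The function $R$ also has bounded derivatives, so the same replacement argument gives $\mathbb ER(Z_i)=\mathbb ER(G)+O(n^{-1/2})$ uniformly in $i$. Hence
$$n\big(\mathbb E\Psi(f_0^n)-\mathbb E\Psi(G)\big)\longrightarrow I_\epsilon:=\mathbb ER(G)/24.$$

In this environment, $a_f(t)=\tanh\pi(s_0+\epsilon A_t)$, and $A$ is a Wiener process under $Q$. The formulas in Lemma A.1, together with BDG and dominated convergence, show that $D^4\Psi(f)[\delta^{\otimes4}]$ is continuous in $\epsilon$. It is bounded by $c\|\delta\|^4$ for $\epsilon\in[0,1]$. Thus $I_\epsilon\to I_0$ as $\epsilon\to0$.

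At $\epsilon=0$ we have $\Psi(f)=\exp(-u^2T/2+\mathrm iuT\tanh\pi(s_0))$. Let $\varsigma^2$ and $\kappa$ be the variance and fourth cumulant of $C\varphi(Ws_0)$. Gaussian integration by parts gives, with $Z$ standard normal,
$$I_0=\frac{\kappa\,e^{-u^2T/2}}{24\,\varsigma^4}\,\mathbb E\big[(Z^4-6Z^2+3)\,e^{\mathrm iuT\tanh(\varsigma Z)}\big].$$
As $s_0\to\infty$,
$$\kappa=\tfrac15\mathbb E\varphi(Ws_0)^4-\tfrac13\big(\mathbb E\varphi(Ws_0)^2\big)^2\longrightarrow-\tfrac2{15}.$$
Fix $s_0$ with $\kappa\ne0$. Because $\tanh$ is injective, the expectation in $I_0$ is the Fourier transform of a nonzero signed measure. Choose $u$ with $I_0\neq0$, and then $\epsilon>0$ with $I_\epsilon\ne0$. Since $e^{\mathrm iuA_T}=e^{\mathrm iu(s_T-s_0)/\epsilon}$ is a bounded function of the state path, the lower bound follows. ∎

## H Main Results: Completing the Proofs

### H.1 Proof of Theorem 6.2

(i) Take $\mathcal G=\mathcal G_{N+1}$, and combine Lemma B.1, (10), (12) and Hölder's inequality.

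(ii) and (iii). Since $|\Phi|\le1$, we may assume $\eta\le\eta_0$. Integrate Lemma D.1(a), using the moments of $\Xi$, the first claim of Lemma E.1, and the bound on $\mathbb P(\Omega_n^c)$. Then apply the second claim of Lemma E.1. This yields
$$|\mathbb E\Phi^n-\mathbb EH(G,K)|\le c(n^{-1}+\eta^M).$$
By Fernique's theorem, Lemma D.1(b) and (c) can be integrated over $f=G$, which proves both bounds. Global existence was shown in Appendix A. Equation (9) is the chain rule applied to $D\rho_f=\rho_fD\ell_f$.

(iv) Given the initialization and a record of episodes, let $f_k'$ be the result of running the update in (7) on that record from $f_0^n$. By (5), on $\mathcal G_k$,
$$\|f_k^n-f_k'\|\le\Gamma_k\sum_{j<k}\|f^n_{j+1}-\hat f_{j+1}\|.$$
Lemma B.1 and (12) give $\mathbb E[1_{\mathcal G_k}\|f_k^n-f_k'\|^2]\le c/n$.

Consider the modified run that draws episode $k$ from $P_{f_k^n}$ on $\mathcal G_k$, and from $P_{f_k'}$ otherwise. Its law is within $\mathbb P(\mathcal G_N^c)\le c/n$ of the network's law. By the chain rule for relative entropy and (10), its relative entropy with respect to the closed system started from $f_0^n$ is at most
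$$c\sum_{k\le N}\mathbb E\big[1_{\mathcal G_k}\|f_k^n-f_k'\|^2\big]\le c(N+1)/n.$$
Pinsker's inequality completes the proof. ∎

### H.2 Proof of Theorem 6.3

Let $\alpha_R$ be smooth, compactly supported, and equal to the identity on $\{|a|\le R\}$. The system with $\alpha_R$, marked by a superscript $R$, satisfies Assumption B. A surviving flow solves the $R$-flow equation for all large $R$, so it is unique.

**Step 1: uniform bounds on the policy.** For each coordinate of $C$, the functions $(C,W)\mapsto C\varphi(W\cdot x)$, indexed by $x$, form a bounded VC-subgraph class (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18). They are centered and continuous in $x$, so (S3) gives $\sup_n\mathbb E\|\pi_0^n\|_\infty<\infty$. Also $f_0^n\to G$ in law in $\mathcal H$, and $f\mapsto\|\pi\|_\infty$ is lower semicontinuous. Thus the policy of $G$ is almost surely bounded.

Since $\varphi'$ is integrable, $\mathbb E\varphi'(W\cdot x)\le c/|x|$. Consequently
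$$\sup_x|K_\pi(x,x')|\le c(1+|x'|).$$
By the argument for (10), the policy component of $K\bar\mu^R(f)$ is bounded in supremum norm by $c_R\langle f\rangle$, and is locally Lipschitz from $\mathcal H$ into that norm. Therefore
$$D_R(f)=\sup_{\tau\le\tau_*}\|\bar\pi_\tau^R-\pi\|_\infty,\qquad\bar f_0^R=f=(\pi,v),$$
is finite and continuous on $\mathcal H$, and tends to $0$ as $\tau_*\to0$. If $\|\pi\|_\infty+D_R(f)\le R-1$, the $R$-flow solves (8) with $\alpha=\mathrm{id}$, so the flow survives from $f$. This proves $\mathfrak p(\tau_*)\to0$.

**Step 2: the initializations.** If the flow survives from $G$, then $D_R(G)$ is constant for large $R$. Hence, for large $R$,
$$\mathbb P(D_R(G)<R/2)\ge1-\mathfrak p(\tau_*)-\delta/4.$$
Fix such an $R$, large enough that for every $n$ the conditions $\|\pi_0^n\|_\infty\le R/2-1$ and $\langle f_0^n\rangle+\Xi\le R$ hold together with probability at least $1-\delta/4$. Intersect these conditions with $\Omega_n\cap\{D_R(f_0^n)<R/2\}$. By the portmanteau theorem, the resulting set has probability at least $1-\mathfrak p(\tau_*)-\delta$ for large $n$.

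Condition on an initialization in this set. Constants may now depend on $R$. The flow $\bar f$ from $f_0^n$ equals the $R$-flow and satisfies $\|\bar\pi_\tau\|_\infty\le R-1$ for $\tau\le\tau_*$.

**Step 3: the network with $\alpha_R$.** Lemma B.1, (10) and the conditional bound in (12) give the conditional version of (i) for this network. Lemma C.1 gives $|H(f_0^n,K^n)-H(f_0^n,K)|\le c/\sqrt n$. With Lemma D.1(a) and (c), this proves the asserted bound on observables for this network.

Next put $\Delta_k=f_k^{n,R}-\bar f_{k\eta}$, and omit the superscript $R$ on the right side of the following identity. By (11),
$$\Delta_k=\eta\sum_{j<k}K\big(\bar\mu(f_j^n)-\bar\mu(\bar f_{j\eta})\big)+\eta\sum_{j<k}K\big(\mu_j-\bar\mu(f_j^n)\big)+\sum_{j<k}(f_{j+1}^n-\hat f_{j+1})+O(\eta).$$
On $\mathcal G_k$, we may insert $1_{\mathcal G_j}$ in the second sum. That term is then a martingale, whose $L^p$ norm is at most $c\sqrt\eta$ by (S1). We bound the first sum by (10) and the third by Lemma B.1. The discrete Gronwall inequality gives, for every $p\ge2$,
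$$\max_{k\le N}\|1_{\mathcal G_k}\Delta_k\|_{L^p}\le c_p(\sqrt\eta+n^{-1/2})\le c_pn^{-1/(2b)}.\tag{14}$$

**Step 4: removing the truncation.** Episodes with $\alpha_R$ and with the identity, driven by the same noise, coincide unless $|\pi(s_t)|$ exceeds $R$ along the former. Thus, for every $f\in\mathcal H$, $\tau\le\tau_*$ and $l\ge1$, they differ with probability at most
$$P_f^R\big(\Lambda\|f-\bar f_\tau\|>1\big)\le c_l\|f-\bar f_\tau\|^l.\tag{15}$$
There are at most $cn^b$ episodes. Taking $l$ large in (15) and using (14) and (12), we find that the two network runs coincide throughout, except with probability $O(n^{-M})$ for any $M$. Intersect $\mathcal G$ with the event that they coincide. This transfers the bounds on observables and on $\|f_{k+1}^n-\hat f_{k+1}\|$ to $\alpha=\mathrm{id}$.

Finally, on $\mathcal G$, both $f_{k+1}^n$ and $\hat f_{k+1}$ are within $O(n^{-1/(2b)})$ of $\bar f_{k\eta}$ in every $L^p$. By (15), replacing $P^R$ by $P$ at these two arguments costs less than any fixed power of $1/n$ in $L^p$. Since $\eta/\sqrt n\ge n^{-b-1/2}$, the total variation bound in (i) transfers as well. ∎
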